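# A LINEAR TIME 3/2-APPROXIMATION ALGORITHM FOR CAPACITATED VEHICLE ROUTING ON TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Capacitated Vehicle Routing Problem on Trees (TCVRP) with one depot, identical vehicles and unsplittable customer weights. Labbé, Laporte and Mercure gave a linear time heuristic with worst case ratio 2. Mathieu and Zhou later reached 3/2+ε in polynomial time for each fixed ε>0. We describe a deterministic algorithm with ratio at most 3/2 that uses O(n) arithmetic operations on a tree with n vertices. No smaller ratio is attainable in polynomial time unless P=NP. For each fixed ε>0, the method also yields in linear time a solution whose length is at most 1+ε times the optimum, plus twice the length of the tree. The constants in the running times are very large, and the results are of theoretical interest.

**Key words:** vehicle routing, trees, bin packing, worst case analysis.

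\- - - - - -

## RÉSUMÉ

Nous étudions les tournées de véhicules sur un arbre à n sommets, avec un dépôt, des véhicules identiques et des demandes indivisibles. Nous décrivons un algorithme déterministe de rapport au plus 3/2 qui effectue O(n) opérations arithmétiques. Aucun algorithme polynomial ne garantit un meilleur rapport, à moins que P=NP. Pour tout ε>0 fixé, la méthode fournit aussi en temps linéaire une solution de longueur au plus 1+ε fois l'optimum, plus deux fois la longueur de l'arbre. Les constantes des temps de calcul sont très grandes et l'intérêt de ces résultats est théorique.

**Mots-clés :** tournées de véhicules, arbres, bin packing, analyse du pire cas.

---

An instance of the TCVRP is a tree $T=(V,E)$ with $n$ vertices, rooted at a depot $v_1$, together with a vehicle capacity $Q$. Some vertices $v\ne v_1$ are customers and have a weight $0<q_v\le Q$. The edge joining $v\neq v_1$ to its parent is called *edge $v$* and has length $\ell_v\ge0$. We write $t_v$ for the distance from $v$ to the depot, $V_v$ for the set of customers in the subtree rooted at $v$, and $q(P)$ for the weight of a set $P$ of customers.

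A *route* is a set of customers of weight at most $Q$, and a *solution* is a partition $R$ of the customers into routes. The *traffic* $x_v(R)$ is the number of routes that meet $V_v$. Each of them crosses edge $v$ twice, so the length of $R$ is

$$z(R)=2\sum_{v\ne v_1}\ell_v\,x_v(R).$$

We seek a solution of minimum length $z^*$. A fixed cost per vehicle can be represented by one more edge above the depot.

Labbé, Laporte and Mercure (1989) derived lower bounds for this problem from bin packing, and gave a linear time heuristic with ratio 2. A ratio below 3/2 is NP-hard to achieve (Golden and Wong 1981). For unit or splittable weights, the work of Hamaguchi and Katoh (1998), Becker (2018), Becker and Paul (2019) and Jayaprakash and Salavatipour (2023) led to the approximation scheme of Mathieu and Zhou (2023). For unsplittable weights on a path, Wu and Lu (2020) obtained the ratio 1.6, and asymptotic schemes are known (Das et al. 2010). The best previous result for unsplittable weights, on paths as well as on trees, is the $(3/2+\varepsilon)$-approximation of Mathieu and Zhou (2025). Its time bound is a polynomial whose degree depends on $\varepsilon$.

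In this paper, we attain the ratio 3/2 itself, and we do so in linear time. For $0<\varepsilon\le1/2$, put

$$\varphi(0)=0,\qquad \varphi(1)=1+\varepsilon,\qquad \varphi(x)=x+\max\{1,\varepsilon x\}\quad(x\ge2).$$

For each fixed $\varepsilon$, our algorithm uses $O(n)$ arithmetic operations and comparisons, and returns a solution whose length $\bar z$ satisfies

$$\bar z\le2\sum_{v\ne v_1}\ell_v\,\varphi(x_v(R))\qquad\text{for every solution }R.\tag{1}$$

Taking $\varepsilon=1/2$ gives $\bar z\le\frac32z^*$. The essential feature of (1) is that, for this or any smaller $\varepsilon$, an edge of traffic 2 is charged exactly 3, with no error term.

The general plan is due to Mathieu and Zhou (2023, 2025). They cut the tree into parts of bounded weight, limit the number of routes in each part, simplify each part with the help of one extra vehicle, reduce the height of the tree, and apply dynamic programming. Two things are new here. First, every rounding loss is paid for by edges of traffic 1, by edges of large traffic, or by traversals that the rounding itself saves. This removes the $\varepsilon$ from the ratio. Second, the rounded loads are selected before any solution is known, and their multiplicities are rounded as well. This leaves a bounded number of states at each vertex and gives the linear running time. Other borrowed ideas are credited where they are used.

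Section 1 contains lower bounds on the traffic and on the attainable guarantees. Sections 2 and 3 simplify the solutions and the tree. An enumerative algorithm for the simplified problem is given in section 4, and (1) is proved in section 5.

## 1. Lower bounds

Scale the weights so that $Q=1$. By deleting subtrees without customers and inserting edges of length zero, we may assume that the customers are exactly the leaves and that each vertex has at most two children. This takes linear time and changes no traffic on an original edge. Fix $\varepsilon\in(0,1/2]$ and let

$$h=\lceil13/\varepsilon\rceil\ge26,\qquad B=h^{16},\qquad L=B(B+1).$$

All constants, including those in $O(\cdot)$, depend on $\varepsilon$ only.

The *trunk* consists of the depot and all vertices $v$ with $q(V_v)\ge h^3$. Edge $v$ is a *trunk edge* if $v$ is in the trunk. We divide the customers into *districts* by accumulating weights towards the depot, in the manner of Labbé et al. (1989). Let $O_v=V_v$ for every $v$ outside the trunk. Treat each trunk vertex $v$ after its children, as follows.

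(i) For each child $u$ with $q(O_u)\ge h$, the set $O_u$ becomes a district *based at* $v$.

(ii) Let $U$ be the union of the sets $O_u$ over the other children. If $q(U)<h$ and $v\ne v_1$, put $O_v=U$. Otherwise put $O_v=\emptyset$, and let $U$, if nonempty, become a district based at $v$.

For a district $C$, let $T_C$ be the union of the paths from its customers to its base, and let $t_C$ be the distance from its base to the depot. Let $n_v$ be the number of districts based in the subtree rooted at $v$.

**Proposition 1 (lower bound).**

(i) The districts partition the customers, and each has weight less than $h^3$. If $T_C$ contains a trunk edge, then $q(C)<2h$.

(ii) Edge $v$ lies in $T_C$ if and only if $\emptyset\ne O_v\subseteq C$, and then $C\cap V_v=O_v$. Thus the trees $T_C$ are edge-disjoint.

(iii) For every solution $R$ and every trunk edge $v$, we have $x_v(R)\ge\max\{h^3,\,hn_v\}$.

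**Proof.**

We have $q(O_v)<h$ for every trunk vertex $v$. A district formed by the first rule is therefore a set $V_u$ with $u$ outside the trunk. Its weight is less than $h^3$ and its tree has no trunk edge. A district formed by the second rule has weight less than $2h$. This gives (i).

The customers of $O_v$ stay together and end in a district based strictly above $v$. The other customers of $V_v$ belong to districts based in the subtree rooted at $v$. This gives (ii).

Finally, $x_v(R)\ge q(V_v)$, and every district not based at the depot has weight at least $h$. This gives (iii). □

Let $y_v(R)$ be the number of routes that meet a district based in the subtree rooted at $v$. It is zero outside the trunk. Let $w_v(R)$ be the number of routes that meet $O_v$. Then

$$\max\{y_v(R),w_v(R)\}\le x_v(R)\le y_v(R)+w_v(R).\tag{2}$$

Several errors will be measured in terms of

$$\Lambda=\sum_Ct_C=\sum_{\text{trunk edges }v}\ell_v\,n_v.\tag{3}$$

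The standard bin packing reduction shows that the extra vehicle allowed by $\varphi$ cannot be avoided.

**Proposition 2 (limit on the guarantee).**

Let $k\ge2$ be a fixed integer. Unless P=NP, no polynomial algorithm satisfies (1) with $\varphi$ replaced by a function $f$ such that $f(k)<k+1$. In particular, none has a ratio smaller than 3/2.

**Proof.**

Take an instance of PARTITION, scaled so that its weights are at most 1 and sum to 2. Add $k-2$ customers of weight 1. Attach all customers by edges of length zero to a vertex at distance 1 from the depot. A solution with $k$ routes exists exactly when the answer to PARTITION is yes. In that case the algorithm must return fewer than $k+1$ routes, so it decides PARTITION. The last assertion is the case $k=2$. □

## 2. Regular solutions

A *piece* of a solution is a nonempty intersection of a route with a district. We first bound the number of pieces and then restrict their shape. Both steps use the forest rounding argument of Lenstra et al. (1990). Becker and Paul (2019) use a similar assignment lemma for routing on trees.

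**Proposition 3 (rounding).**

Suppose that the positive weight of each object $i$ is divided into amounts $\alpha_{ij}\ge0$ among carriers $j$. Say that $j$ *shares* $i$ if $\alpha_{ij}>0$. Each object can be either rejected or assigned to a carrier that shares it, in such a way that

(i) the weight assigned to carrier $j$ is at most $\sum_i\alpha_{ij}$;

(ii) each rejected object is shared by at least two carriers;

(iii) the rejected objects can be matched to distinct carriers that share them.

**Proof.**

Consider the bipartite graph of positive amounts. If it has a cycle, alternately increase and decrease the amounts on the cycle by the same quantity until one vanishes. This preserves the total at each vertex. Repeat until the graph is a forest. Assign each object of degree 1 to its neighbour, and reject the others. Then (i) and (ii) hold. For (iii), root each tree at a carrier and match each rejected object to one of its children. □

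The next result adapts the treatment of small subtours in Mathieu and Zhou (2023), with a bound for each edge.

**Proposition 4 (few pieces).**

For every solution $R$, there is a solution $R'$ such that

(i) each route meets at most $h$ districts;

(ii) each district $C$ contains at most $\lfloor hq(C)\rfloor+1$ pieces;

(iii) $w_v(R')\le w_v(R)$ and $y_v(R')\le(1+4/h)\,y_v(R)+2n_v$ for every edge $v$.

**Proof.**

Call a piece of $R$ small if its weight is less than $1/h$. In each district, group the small pieces greedily into *bundles* with weights in $[1/h,2/h)$, leaving at most one *remainder* of weight less than $1/h$. Apply Proposition 3 with the bundles as objects, the routes as carriers, and the weights of their intersections as amounts.

Each old route keeps its pieces that are not small and receives the bundles assigned to it. Its weight does not increase and it meets no new district. Each remainder becomes a new route. The rejected bundles of a district $C$ also become new routes, which we merge as long as two of them fit in one vehicle. At most one of the merged routes has weight at most $1/2$. Thus, if the rejected bundles of $C$ weigh $\omega_C$ in all, at most $2\omega_C+2$ new routes serve $C$, counting the remainder. They serve no other district.

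Apart from the remainders, all pieces of $R'$ have weight at least $1/h$, which gives (i) and (ii). Each piece of $R'$ is a union of pieces of $R$ in one district, so no $w_v$ increases.

Now consider the districts based in the subtree rooted at $v$. Their rejected bundles are matched to distinct routes counted by $y_v(R)$. Their values $\omega_C$ therefore sum to at most $(2/h)\,y_v(R)$, and (iii) follows. □

By Proposition 1, each district contains at most $h^4$ pieces of $R'$.

We now divide a district $C$ into *parcels*, by a construction that does not depend on any solution. Root $T_C$ at the base of $C$ and write $C_u=C\cap V_u$ for its vertices $u$. Put

$$\delta=\frac1{2h^4},\qquad\delta'=\frac1{8h^{11}}.$$

The *skeleton* is the subtree of $T_C$ formed by its root and all non-customer vertices $u$ with $q(C_u)>\delta$. If a vertex $u$ outside the skeleton has its parent in the skeleton, then $C_u$ is a *twig* hanging from that parent. The twigs partition $C$. Each is a single customer or has weight at most $\delta$.

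The skeleton has at most $h^3/\delta=2h^7$ leaves. Delete the two edges below every vertex with two skeleton children. The skeleton then splits into at most $4h^7$ downward paths, called *chains*.

Scan each chain from the top and cut it into *cells*. The next vertex joins the current cell if the total weight of the twigs hanging from the cell remains at most $\delta'$. Otherwise it starts a new cell. A cell with several vertices thus carries weight at most $\delta'$. Two consecutive cells together carry more than $\delta'$, so there are at most $2h^3/\delta'+4h^7\le20h^{14}$ cells.

The *inner edges* of a cell are those with both ends in it. If a cell has several vertices and its inner edges have total length $\sigma$, scan it from the top and cut it into *segments*. A new segment starts at the first vertex whose distance from the top of the current segment exceeds $\varepsilon\sigma$. This gives at most $1+1/\varepsilon\le h$ segments, each of length at most $\varepsilon\sigma$.

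The parcels are the individual twigs hanging from one-vertex cells and, for each segment, the union of the twigs hanging from it, if this is nonempty. There are at most $20h^{15}\le B$ parcels. Each is a single customer or has weight at most $\delta$. The construction takes time linear in the size of $T_C$.

Define the nondecreasing function $\psi$ by

$$\psi(0)=0,\qquad\psi(1)=1+\varepsilon,\qquad\psi(x)=x+1\quad(x\ge2).$$

The following result sharpens the Local Theorem of Mathieu and Zhou (2025), in which the whole local cost is multiplied by $3/2+2\varepsilon$.

**Proposition 5 (one extra vehicle).**

Let $P_1,\dots,P_k$ be a partition of a district $C$, with $k\le h^4$. There is a partition $P'_0,P'_1,\dots,P'_k$ of $C$ into possibly empty unions of parcels such that $q(P'_0)\le1$, $q(P'_i)\le q(P_i)$ for $i\ge1$, and

$$\sum_u\ell_u\,w'_u\le\sum_u\ell_u\,\psi(w_u).$$

The sums run over the edges of $T_C$, and $w_u$ and $w'_u$ count the sets of the old and new partitions that meet $C_u$.

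**Proof.**

Let $W_u=\{i:P_i\cap C_u\ne\emptyset\}$, so that $w_u=|W_u|$. These sets can only shrink along a downward path. Call a cell *critical* if $W_u$ differs at its top and bottom vertices. A critical cell has several vertices, and each chain has at most $k$ critical cells.

Consider a parcel of a critical cell. If the top vertex $u$ of its segment has $w_u\ge2$, put the parcel in $P'_0$. Otherwise it lies within one set $P_i$, and we put it in $P'_i$.

To the parcels of all other cells, apply Proposition 3 with carriers $P_1,\dots,P_k$ and the weights of the intersections as amounts. Parcels assigned to $P_i$ go to $P'_i$, and rejected parcels go to $P'_0$.

We then have $q(P'_i)\le q(P_i)$ for $i\ge1$. At most $k$ parcels are rejected. Each of them is shared, so it is not a single customer and weighs at most $\delta$. Hence

$$q(P'_0)\le k\delta+4h^7k\delta'\le\tfrac12+\tfrac12=1.$$

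If $u$ is outside the skeleton, then $C_u$ lies within one parcel, and $w'_u=1\le\psi(w_u)$. For skeleton vertices we use two facts. Call a segment of a critical cell a *transition* if its top vertex has $w_u\ge2$ and its bottom vertex has $w_u=1$.

(a) *If $P'_i$ meets $C_u$ and $i\ge1$, then $i\in W_u$.* Take a parcel of $P'_i$ that meets $C_u$. If its cell is critical, the parcel lies in $P_i$ and the claim is clear. Otherwise the parcel meets $P_i$. Then $i$ belongs to $W$ at the top of the cell, hence at its bottom, and hence at every vertex above the bottom. Since $u$ lies in or above the cell, $i\in W_u$.

(b) *If $P'_0$ meets $C_u$, then $w_u\ge2$, or edge $u$ has both ends in a transition.* A rejected parcel meets two sets $P_i$, and the argument for (a) puts both indices in $W_u$. Any other parcel of $P'_0$ belongs to a segment whose top vertex is reached by at least two sets. The vertex $u$ lies in or above that segment. If $w_u=1$, it lies in the segment below its top, and the segment is a transition.

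These facts give $w'_u\le\psi(w_u)$ for every edge that is not inside a transition. It remains to prove the inequality for the sum over the inner edges of a cell containing a transition.

Such a cell has exactly one transition, and $W=\{i\}$ at its bottom vertex for some $i$. Its parcels all went to $P'_0$ or $P'_i$. By (a), the customers below the skeleton children of its bottom vertex also lie in $P'_0\cup P'_i$. No other skeleton branch leaves the cell. Hence $w'_u\le2$ throughout the cell. Moreover, by (a) and (b), $w'_u=1$ on the edges with $w_u=1$ that are not inside the transition.

Let $\sigma_1$ and $\sigma_2$ be the total lengths of the inner edges with $w_u=1$ and $w_u\ge2$. The transition has length at most $\varepsilon(\sigma_1+\sigma_2)$. Summing over the inner edges,

$$\sum\ell_uw'_u\le\sigma_1+2\sigma_2+\varepsilon(\sigma_1+\sigma_2)\le(1+\varepsilon)\sigma_1+3\sigma_2\le\sum\ell_u\psi(w_u).\qquad\square$$

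A solution is *regular* if each route is a union of parcels and meets at most $h$ districts. A regular solution has at most $B$ pieces in each district.

## 3. Height reduction

A *frame* is a rooted tree $S$ with nonnegative edge lengths whose leaves are the districts, with leaf $C$ at distance $t_C$ from the root. For a route $P$, let $\lambda_S(P)$ be the length of the union of the paths in $S$ from the root to the districts met by $P$. Put

$$z_S(R)=2\sum_{P\in R}\lambda_S(P)+2\sum_{v\ne v_1}\ell_v\,w_v(R).$$

This is the length of $R$ in the tree $S^+$ obtained by attaching a copy of $T_C$ at each leaf $C$ of $S$.

The initial frame $S_0$ is the trunk, with each district joined to its base by an edge of length zero. By (2),

$$z_{S_0}(R)=2\sum_{v\ne v_1}\ell_v\,\bigl(y_v(R)+w_v(R)\bigr)\ge z(R).\tag{4}$$

Mathieu and Zhou (2023) reduce the height by grouping parts of the tree according to their distance from the depot, and they use the shifting technique of Baker (1994). We use the same two devices, but only on the trunk, so that the loss is bounded in terms of $\Lambda$.

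**Proposition 6 (bounded height).**

In $O(n)$ time one can construct a frame $S$ in which each leaf has at most $L$ proper ancestors other than the root, and such that

(i) $z(R)\le z_S(R)$ for every solution $R$;

(ii) $z_S(R)\le z_{S_0}(R)+4\Lambda$ for every regular solution $R$.

**Proof.**

Let $\eta=1/B$. Mark the depot and scan $S_0$ downwards. Write $\mu(u)$ for the nearest marked proper ancestor of $u$. Mark a trunk vertex $u$ if $t_u>(1+\eta)t_{\mu(u)}$. The frame $S_1$ consists of the marked vertices and the districts. Each non-root vertex $u$ of $S_1$ is joined to $\mu(u)$ by an edge of length $t_u-t_{\mu(u)}$.

Fix a route $P$ and consider the subtree of $S_1$ that joins its districts to the root. Let $k_p\ge1$ be the number of children of an inner vertex $p$ in this subtree. The edges to these children represent $k_p$ paths of $S_0$. Their last edges are distinct, and none of these last edges lies on another of the paths. Each path has length at most $\eta t_p$ before its last edge. The sum of their lengths therefore exceeds the length of their union by at most $(k_p-1)\eta t_p$. Paths that start at different marked vertices are edge-disjoint. Hence

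$$\lambda_{S_1}(P)-\lambda_{S_0}(P)\le\eta\sum_p(k_p-1)t_p\le\eta\sum_{C\text{ met by }P}t_C.$$

The last inequality follows from the identity $\lambda_{S_1}(P)=\sum_Ct_C-\sum_p(k_p-1)t_p$, obtained by writing each edge length as a difference of distances. In a regular solution each district is met by at most $B$ routes. Thus $z_{S_1}(R)\le z_{S_0}(R)+2\Lambda$.

The *rank* of a marked vertex is the number of edges between it and the root in $S_1$. Distances grow by a factor greater than $1+\eta$ from one marked vertex to the next. Consequently

$$\sum_{p\text{ marked}}n_pt_p=\sum_C\ \sum_{p\text{ marked, above }C}t_p\le\frac{1+\eta}{\eta}\Lambda=(B+1)\Lambda.$$

Choose a residue class of ranks modulo $L$ whose contribution to this sum is at most $(B+1)\Lambda/L=\Lambda/B$. Detach each non-root marked vertex $p$ of this class from its parent, and join it to the root by an edge of length $t_p$. Delete the vertices left with no district below them, and call the result $S$. It has the required height.

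At most $Bn_p$ routes of a regular solution use the new edge above $p$. Hence $z_S(R)\le z_{S_1}(R)+2\Lambda$, which proves (ii).

Each edge of $S$ represents a path of the same length in $S_0$, and the path to a district in $S$ represents the path to that district in $S_0$. Therefore $\lambda_S(P)\ge\lambda_{S_0}(P)$, and (i) follows from (4). The construction needs a constant number of traversals of the tree. □

Every vertex $p$ of $S$ is at distance $t_p$ from the root. Let $m_p$ be the number of districts in the subtree of $S$ rooted at $p$. The height bound gives

$$\sum_{p\text{ inner}}m_pt_p\le L\Lambda,\qquad\sum_pm_p=O(n).\tag{5}$$

## 4. Enumerative algorithm

We now process $S$ from the leaves to the root. A *plan* at a vertex $p$ is a partition of the customers of the districts at or below $p$ into nonempty unions of parcels, each of weight at most 1. Each set is *open* or *closed*. An open set is given a *size*, which lies between its weight and 1. An open set costs twice the length of the smallest subtree of $S^+$ joining it to $p$. A closed set costs twice the length of the smallest subtree joining it to the root. Thus closing a set at $p$ costs $2t_p$, and uniting open sets does not increase the cost. A plan at $p$ has at most $Bm_p$ sets.

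The algorithm computes at each vertex $p$ a set $A_p$ of possible sizes and a *table*. An entry of the table consists of a *count vector* and a *value*. It certifies that there is a plan with the stated number of open sets of each size, and with cost at most the stated value. Plans are not stored. Each entry only records how it was derived from earlier entries.

At a leaf $C$, enumerate all partitions of the parcels into sets of weight at most 1. Declare all sets open, with size equal to weight, and record the exact cost. The set $A_C$ consists of the sizes that occur. Both $A_C$ and the table have bounded cardinality.

Let $\theta=1/(3L)$. At an inner vertex $p$, put $m=m_p$ and perform the following three steps. Step 1 is a form of the linear grouping of Fernandez de la Vega and Lueker (1981), which Jayaprakash and Salavatipour (2023) adapted to routing. Here one grouping serves for all entries at once. The pairwise combination of rounded tables in step 2 is familiar from knapsack approximation schemes (see Chan 2018).

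**Step 1. Rounding the sizes**

For each child $u$ and each $a\in A_u$, give the pair $(u,a)$ the mass $Bm_u$. Let $F(a)$ be the total mass of the pairs with size at most $a$, and let $M$ be the total mass of all pairs. For $i=1,\dots,\lceil M/(\theta m)\rceil$, select the least size $a$ with $F(a)\ge\min\{i\theta m,M\}$. Let $G$ be the set of selected sizes. It contains the largest size, so we can define $\bar a$ as the least member of $G$ with $\bar a\ge a$. By construction,

$$\text{for each }\gamma\in G,\text{ the pairs }(u,a)\text{ with }a<\bar a=\gamma\text{ have total mass at most }\theta m.\tag{6}$$

In every entry of each child $u$, replace each size $a$ by $\bar a$, and add $2(t_u-t_p)$ to the value for each open set.

**Step 2. Combining the children**

Proceed in rounds $j=1,2,\dots$ until one table remains. In round $j$, group the current tables in pairs, carrying an unpaired table forward unchanged. For a pair that covers $m'$ districts, form all sums of one entry from each table. Round each count down to a multiple of

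$$\Delta=\left\lceil\frac{\theta m'}{|G|\,j(j+1)}\right\rceil$$

by closing the surplus sets, and add $2t_p$ to the value for each set closed. Keep one entry of least value for each count vector.

**Step 3. Uniting open sets**

A *pattern* is a nonempty multiset of at most $h$ members of $G$ whose sum is at most 1. Let $\pi$ be the number of patterns and let $\Delta^*=\lceil\theta m/(h\pi)\rceil$. Enumerate all ways of giving each pattern a multiplicity that is a multiple of $\Delta^*$ between 0 and $Bm$.

For each such choice, consider every entry from step 2 that has enough open sets of each size. Unite its open sets according to the chosen patterns, giving each union the sum of its pattern as size. Close all unused open sets, adding $2t_p$ to the value for each. Keep one resulting entry of least value for each choice of multiplicities. These entries form the table at $p$, and $A_p$ is the set of pattern sums. □

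At the root, select an entry of least value. The sets of its plan, open or closed, form a solution $\bar R$, and $z_S(\bar R)$ is at most that value.

**Proposition 7 (enumerative algorithm).**

The solution $\bar R$ can be computed in $O(n)$ time, and $z_S(\bar R)\le z_S(R)+2\Lambda$ for every regular solution $R$.

**Proof.**

*Running time.* Suppose that $|A_u|\le d$ for all children $u$ of $p$. Then $M\le dBm$, so $|G|\le\lceil dB/\theta\rceil$. It follows that $\pi$ and $|A_p|$ are bounded in terms of $d$ and $\varepsilon$. The table at $p$ has at most $(Bh\pi/\theta+1)^\pi$ entries. Since $S$ has bounded height, induction shows that all sets $A_p$ and all tables at vertices of $S$ have bounded cardinality.

The leaves take $O(n)$ time in total, because the trees $T_C$ are edge-disjoint. Let an inner vertex $p$ have $k$ children. Step 1 needs a bounded number of weighted selections among $O(k)$ numbers. Each takes $O(k)$ time by repeated median finding (Blum et al. 1973).

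A table formed in round $j$ of step 2 has at most

$$\bigl(B|G|\,j(j+1)/\theta+1\bigr)^{|G|}$$

entries, which is a polynomial in $j$ of bounded degree. Round $j$ treats at most $k/2^{j-1}$ pairs, each in time polynomial in $j$. Summing over $j$ gives $O(k)$. Step 3 takes constant time per entry of the last table, so it also takes $O(k)$ time.

To recover $\bar R$, follow the records downwards to select one entry at each vertex. Then carry out the selected unions upwards, keeping the open sets in linked lists by size and closing the unused ones. This takes $O(m_p)$ time at each inner vertex $p$, and $O(n)$ time in all by (5).

*Value.* Fix a regular solution $R$. Let $R_p$ consist of the nonempty intersections of its routes with the customers of the districts at or below $p$. Let $z_p$ be the cost of $R_p$ as a plan with all sets open. We prove by induction that the table at $p$ contains an entry with the following properties.

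(a) Its open sets can be matched to distinct members of $R_p$, with each size at most the weight of the matched member.

(b) Its value is at most $z_p+6\theta\sum_{p'}m_{p'}t_{p'}$, where $p'$ runs over the inner vertices of the subtree rooted at $p$.

Both properties depend only on the count vector and the value. They are preserved when an entry is replaced by one with the same counts and a smaller value. At a leaf, $R_p$ itself is enumerated, so they hold there.

At an inner vertex $p$, choose such an entry for each child $u$. By (a), it has at most $|R_u|$ open sets. Also,

$$z_p=\sum_u\bigl(z_u+2(t_u-t_p)|R_u|\bigr).$$

The amounts added in step 1 are therefore covered by $z_p$. It suffices to find a continuation that satisfies (a) and closes at most $3\theta m$ sets at $p$.

Follow the chosen entries through step 2. A pair in round $j$ closes at most $|G|(\Delta-1)\le\theta m'/(j(j+1))$ sets. The pairs in one round cover disjoint sets of districts, and $\sum_j1/(j(j+1))=1$. Thus at most $\theta m$ sets are closed. The resulting count vector describes a list $\bar a_1,\dots,\bar a_r$, where $a_1\ge\dots\ge a_r$ are the original sizes of some of the open sets of the chosen entries.

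By (a) for the children, each index $i\le r$ is associated with a route of $R$. A route has at most one index from each child that it meets, and hence at most $h$ indices. The sum of $a_i$ over its indices is at most the weight of its member of $R_p$.

Let $g=\lfloor\theta m\rfloor$. We claim that

$$\bar a_{i+g}\le a_i\qquad(1\le i\le r-g).\tag{7}$$

Otherwise the $g+1$ sizes $a_i,\dots,a_{i+g}$ would all be strictly smaller than $\gamma=\bar a_{i+g}$, and would all be rounded to $\gamma$. An entry of child $u$ has at most $Bm_u$ open sets of any one size. By (6), at most $\theta m<g+1$ sets can be rounded strictly upwards to $\gamma$. This proves (7).

Leave the first $\min\{g,r\}$ sets unused. For $i\le r-g$, give the set with index $i+g$ to the route associated with index $i$. By (7), the rounded sizes received by a route, if it receives any, form a pattern. The sum of this pattern is at most the weight of the route's member of $R_p$.

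Now round each pattern multiplicity down to a multiple of $\Delta^*$. This discards at most $\pi(\Delta^*-1)\le\theta m/h$ patterns, and so leaves at most $\theta m$ further sets unused. The resulting multiplicities are enumerated in step 3, and the corresponding entry satisfies (a). At most $3\theta m$ sets have been closed at $p$, at a cost of at most $6\theta mt_p$. This proves (b).

At the root, $z_p=z_S(R)$. By (5), the error term in (b) is at most $6\theta L\Lambda=2\Lambda$. □

## 5. Heuristic and upper bound

The complete heuristic is as follows.

**Step 1. Decomposition**

Construct the districts of section 1 and the parcels of section 2.

**Step 2. Height reduction**

Construct the frame $S$ of Proposition 6.

**Step 3. Route creation**

Compute $\bar R$ by the algorithm of section 4. Return these routes in the original tree $T$, and let $\bar z=z(\bar R)$. □

The transformations in Propositions 4 and 5 serve only in the analysis and are never executed.

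**Proposition 8 (worst case behaviour of the heuristic).**

For each fixed $\varepsilon\in(0,1/2]$, the heuristic is deterministic, uses $O(n)$ arithmetic operations and comparisons, and returns a solution such that

$$\bar z\le2\sum_{v\ne v_1}\ell_v\,\varphi(x_v(R))$$

for every solution $R$.

**Proof.**

Each step takes linear time, as shown above. Fix $R$, write $x_v=x_v(R)$, and let $R'$ be given by Proposition 4. Apply Proposition 5 to the pieces of $R'$ in every district. Replace each piece $P_i$ by $P'_i$ in its route, and make each nonempty $P'_0$ a new route.

No old route gains weight or meets a new district, and each district acquires at most one new route. The resulting solution $R''$ is therefore regular. By (2), Proposition 4 and Proposition 5,

$$y_v(R'')\le(1+4/h)\,x_v+3n_v\quad\text{for trunk edges }v,$$

$$\sum_{v\ne v_1}\ell_v\,w_v(R'')\le\sum_{v\ne v_1}\ell_v\,\psi(w_v(R')).$$

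Propositions 6 and 7 give

$$\bar z\le z_S(\bar R)\le z_S(R'')+2\Lambda\le z_{S_0}(R'')+6\Lambda.$$

Substituting (3) and (4), we obtain $\bar z\le2\sum_{v\ne v_1}\ell_vc_v$, where

$$c_v=\begin{cases}\psi(w_v(R'))&\text{if }v\text{ is outside the trunk},\\[3pt](1+4/h)\,x_v+6n_v+\psi(w_v(R'))&\text{if }v\text{ is in the trunk}.\end{cases}$$

Outside the trunk, $w_v(R')\le x_v$, so $c_v\le\psi(x_v)\le\varphi(x_v)$.

Now let $v$ be a trunk edge. Either $O_v$ is empty, or it lies in a district of weight less than $2h$. Such a district contains at most $2h^2$ pieces of $R'$. In both cases $\psi(w_v(R'))\le2h^2+1\le3h^2$. By Proposition 1, $3h^2\le3x_v/h$ and $n_v\le x_v/h$. Hence

$$c_v\le\Bigl(1+\frac4h+\frac6h+\frac3h\Bigr)x_v\le(1+\varepsilon)x_v\le\varphi(x_v).\qquad\square$$

**Corollary.**

(i) The TCVRP has a deterministic linear time 3/2-approximation algorithm. Unless P=NP, no polynomial algorithm has a smaller ratio.

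(ii) For each fixed $\varepsilon>0$, a solution of length at most $(1+\varepsilon)z^*+2\sum_{v\ne v_1}\ell_v$ can be found in linear time.

**Proof.**

Apply Proposition 8 to an optimal solution. For $\varepsilon=1/2$, we have $\varphi(x)=3x/2$ for all integers $x\ge0$. Together with Proposition 2, this gives (i). For (ii), we may assume $\varepsilon\le1/2$, and then $\varphi(x)\le(1+\varepsilon)x+1$. □

The constant in the running time is far too large for practical use, even for $\varepsilon=1/2$, and the algorithm has not been implemented.
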